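\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\m}{\mathfrak m}
\newcommand{\dv}{\,d\mathrm{vol}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Identifying the power and the domain]{Identifying the power and the domain in a fractional diffusion model with degenerate white noise}
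\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the equation $dy+\cL^sy\,dt=\sigma(x)\,dW$, driven by space-time white noise with a bounded amplitude $\sigma\not\equiv0$, and observe one trajectory in a small open set $O$ for a short time. For the Dirichlet Laplacian of a smooth bounded domain and a non-integer $s$, this observation determines $s$ and the whole domain if $1/\sigma\notin L^2_{\rm loc}(O)$. If $1/\sigma\in L^2_{\rm loc}(O)$, all models with the same $s$ that agree in $O$ have equivalent laws on compact subsets of $O$. For non-integer powers of Schr\"odinger operators on compact manifolds, with the potential known in $O$ and the noise active somewhere in $O$, we recover the manifold and the potential under a further condition on the zeros of $\sigma$, which cannot be omitted. Finally, if $\sigma$ is small only near one observed point, and only to a limited order, the minimax rate for estimating the strength of a distant potential of known shape is $(\int\sigma^{-2})^{-1/4}$.
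\end{abstract}

\maketitle

\section{Introduction}

In an identification problem one is given part of the solution of an equation and looks for the equation. Usually the unknown is a coefficient or a source. Sprekels and Valdinoci \cite{SV} proposed to treat the diffusion operator itself as unknown, by fitting the exponent $s$ of a spectral power $\cL^s$ to a target; see also \cite{AOS}. Geldhauser and Valdinoci \cite{GV} carried this over to equations driven by a Wiener process, where the fit is made separately for each realization of the noise.

In these works the domain and the operator $\cL$ are given, and the target is known everywhere. In the population models which motivate them, one is more likely to have a single record of the density, taken in a small region for a short time, and to know little about the rest of the habitat. We ask how much of the operator such a record determines. Since $\cL^s$ is nonlocal, distant regions influence the record at once. On the other hand, their influence is a smooth drift, which the noise may hide. We show that the outcome is decided by the square integrability of the reciprocal of the noise amplitude.

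Two groups of earlier results are close to this question. In the statistics of stochastic PDEs, one trajectory on a fixed time interval is known to identify coefficients of sufficiently high order, from spectral measurements \cite{HR} or from local ones \cite{AR,ATW}; see \cite{PR} for information bounds which include fractional operators. The information there comes from high spatial frequencies, and it concerns the coefficients where the solution is observed.

In geometric inverse problems one does recover the unobserved region. The source-to-solution map of a fractional Laplacian on an open set determines a closed manifold \cite{FGKU}. For fractional diffusion equations the response to one source suffices \cite{HLYZ,LW}, but this source is designed by the observer. With an unknown white noise source, Helin, Lassas, Oksanen and Saksala \cite{HLOS} determine a metric from one solution of the wave equation, by averaging over an infinite time interval. We do not know of an earlier result which recovers the unobserved geometry in finite time from one trajectory driven by a Wiener process.

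\textbf{Problem statement}.
Let $\cL=-\Delta_g+V$ on a compact Riemannian manifold $M$, with Dirichlet conditions if there is a boundary. The basic example is the Dirichlet Laplacian of a domain $D\subset\R^d$. The state equation is
\begin{equation}\label{eq:state}
dy_t+\cL^sy_t\,dt=\sigma\,dW_t\quad\text{in }M\times[0,T],
\end{equation}
with initial datum $y_0\in L^2(M)$, where $s>0$, $\sigma\in L^\infty(M)$, and $W$ is a cylindrical Wiener process. We observe one realization of $y$ in $O\times I$, where $O$ is a connected open set and $I=[t_0,T]$. Both may be as small as we like. The task is to find $s$, $M$ and $\cL$ without knowing $W$, $\sigma$ or $y_0$.

The noise in \eqref{eq:state} is white in space, while that of \cite{GV} is of trace class and commutes with $\cL$. A covariance such as $\cL^{-\gamma}$ already contains global information about $\cL$. Ours is local, so whatever is learned about the exterior of $O$ has been transmitted by the dynamics.

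\textbf{Outline of this work}.
Section~\ref{sec:setup} fixes the notation. In Section~\ref{sec:path} we construct functionals of the observation whose values are almost surely deterministic. Section~\ref{sec:ident} recovers the operator from these values, and Section~\ref{sec:equiv} contains the negative results. In Section~\ref{sec:rate} we find the optimal rate of estimation when the noise is small, but not zero, near one point. An appendix contains a lemma on a moment problem.

The main results are Theorems~\ref{th:euclid} and~\ref{th:manifold} on identification, Theorem~\ref{th:equiv} on equivalence of laws, and Theorem~\ref{th:rate} on the rate. For Euclidean domains, Theorems~\ref{th:euclid} and~\ref{th:equiv} give the following dichotomy.

\begin{theorem}\label{th:intro}
Let $\cL$ be the Dirichlet Laplacian of a smooth, bounded, connected domain $D\subset\R^d$ which contains $O$. Let $s\in(0,\infty)\setminus\N$, and let $\sigma\in L^\infty(D)$ be nonzero.

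\noindent\textbf{(i)} If $1/\sigma\notin L^2_{\rm loc}(O)$, then the restriction of almost every trajectory to $O\times I$ determines $s$ and $D$.

\noindent\textbf{(ii)} Let $1/\sigma\in L^2_{\rm loc}(O)$. Replace $D$ by any other such domain, and change $\sigma$ and $y_0$ arbitrarily outside $O$. Then, for every open $O'\Subset O$, the laws of the two solutions on $O'\times[0,T]$ are mutually absolutely continuous.
\end{theorem}

In (i) we mean that a single rule, which does not depend on $(D,s,\sigma,y_0)$, returns the correct pair $(s,D)$ with probability one. For instance, let $\sigma(x)=|x-x_0|^\beta$ with $\beta\ge0$. Then the trajectory in arbitrarily small neighbourhoods of $x_0$ determines $D$ if and only if $\beta\ge d/2$. For integer $s$ an isolated zero never has this effect, again by Theorem~\ref{th:equiv}.

The mechanism is the following. Near a point $x_0$ where $\sigma^{-2}$ is not integrable, there are approximations of the Dirac mass along which the noise disappears. Hence the drift at $x_0$ can be read off exactly, once its local part has been subtracted. This drift is again a semimartingale, and its covariation with the observed solution at a point $z$ gives the kernel of $\cL^s$ at $(x_0,z)$. From there on the problem is deterministic, and we use known tools: the moment argument of \cite{GU,FGKU}, Schiffer's argument from obstacle scattering \cite{LP}, and the boundary control method \cite{BK,KOP}.

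On a manifold the metric in $O$ is also treated as unknown. We do assume that the potential is known in $O$ and that the noise is active somewhere in $O$. For $d\ge2$ we also need Assumption~\ref{ass:Z} on the zeros of $\sigma$. It holds on every manifold if, for example, $\sigma$ is Lipschitz and vanishes on a small sphere. Some such condition is necessary, since Example~\ref{ex:klein} gives a torus and a Klein bottle which cannot be told apart although $\sigma$ vanishes on a curve. We leave open the case of spatially correlated noise and, on manifolds, the case in which $\sigma$ vanishes in all of $O$.

\section{Notation and setup}\label{sec:setup}

\subsection{The functional analytic setting}

We fix $d\ge1$, a nonempty bounded connected open set $O\subset\R^d$, a function $V_O$ on $O$, and $I=[t_0,T]$ with $0<t_0<T$.

\begin{definition}
A \emph{model} $\m=(M,g,V,s,\sigma,y_0)$ consists of:
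\begin{itemize}
\item a smooth compact connected Riemannian manifold $(M,g)$ of dimension $d$, possibly with boundary, whose interior contains $O$ as a coordinate patch;
\item a potential $0\le V\in C^\infty(M)$ with $V=V_O$ in $O$, and $V\not\equiv0$ if $\partial M=\emptyset$;
\item a number $s>0$ and real functions $\sigma\in L^\infty(M)$ and $y_0\in L^2(M)$.
\end{itemize}
It is \emph{Euclidean} if $M=\overline D$ for a smooth bounded domain $D$ with $O\subset D\subset\R^d$, the metric is the standard one, and $V=0$.
\end{definition}

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(M,\mathrm{vol})$, where $\mathrm{vol}$ is the Riemannian volume. The Dirichlet realization of $\cL=-\Delta_g+V$ has eigenvalues $0<\lambda_1<\lambda_2\le\dots$. Let $\pi_\lambda$ be the orthogonal projection on $\ker(\cL-\lambda)$, which is zero unless $\lambda$ is an eigenvalue, and let $\pi_\lambda(x,z)$ be its kernel. We set
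\[
P=\cL^s,\qquad E_t=e^{-tP}.
\]
Let $\cH^k$ be the domain of $\cL^k$, let $\cH^{-k}$ be its dual, and put $\cH^\infty=\bigcap_k\cH^k$ and $\cH^{-\infty}=\bigcup_k\cH^{-k}$. Then $C_c^\infty(O)\subset\cH^\infty\subset C^\infty(M)$, and multiplication by an element of $C_c^\infty(O)$ is bounded on $\cH^k$ for $k\in\N$. By Weyl's law, the embedding $\cH^{k+d}\subset\cH^k$ is Hilbert--Schmidt. When two models are compared, their objects carry an index $i=1,2$.

A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives. We use three standard facts.
\begin{itemize}
\item[(F1)] A solution of $(\cL-\lambda)u=0$ in a connected open set which is flat at an interior point vanishes identically \cite{Ar}.
\item[(F2)] The first eigenfunction, and the kernel of $(\tau+\cL)^{-1}$ for $\tau\ge0$, are positive in the interior of $M$. The kernel decreases when $\tau+V$ increases.
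\item[(F3)] If $\phi\in C_c^\infty(O)$ and $|r|<\dist(\supp\phi,M\setminus O)$, then $\cos(r\sqrt\cL)\phi$ is supported within distance $|r|$ of $\supp\phi$, and it depends on the model only through $g|_O$.
\end{itemize}
The distance from $\supp\phi$ to $M\setminus O$ also depends only on $g|_O$. As in \cite{CGT}, property (F3) splits a function of $\cL$ into a local part and a smoothing part.

\begin{lemma}\label{lem:split}
For each $\delta>0$ there are decompositions $E_t=E_t^\flat+E_t^\sharp$, $t\in[0,T]$, and $P=P^\flat+P^\sharp$ into real functions of $\cL$, these functions depending only on $s$, $\delta$ and $t$, with the following properties.
\begin{itemize}
\item[(i)] If $\phi\in C_c^\infty(O)$ and $\dist(\supp\phi,M\setminus O)>\delta$, then $E_t^\flat\phi$ and $P^\flat\phi$ are smooth, are supported within distance $\delta$ of $\supp\phi$, and depend on the model only through $s$ and $g|_O$.
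\item[(ii)] For each $j\ge0$, the operators $P^\sharp$ and $\partial_t^jE_t^\sharp$, $t\in[0,T]$, have the form $F(\cL)$ with $F$ in a bounded subset of the Schwartz class. In particular they are uniformly bounded from $\cH^{-k}$ to $\cH^k$ for every $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Take an even $\chi\in C_c^\infty(\R)$ equal to $1$ near $0$. Take an even real Schwartz function $\eta$ such that $\hat\eta\in C_c^\infty(-\delta,\delta)$ equals $1$ near $0$. The function $F_t(\xi)=(1-\chi(\xi))e^{-t|\xi|^{2s}}$ satisfies
\[
|\partial_t^j\partial_\xi^kF_t(\xi)|\le C_{jk}(1+|\xi|)^{2sj-k}.
\]
Put $E_t^\flat=(F_t*\eta)(\sqrt\cL)$ and $P^\flat=-\partial_tE_t^\flat|_{t=0}$. The function $\eta$ has integral one, and its higher moments vanish. By Taylor's formula, $\partial_t^j(F_t-F_t*\eta)$ is therefore bounded in the Schwartz class. The remaining term $\chi(\xi)e^{-t|\xi|^{2s}}$ has compact support and is smooth away from $0$. As $\lambda_1>0$, this gives (ii). The Fourier transform of $F_t*\eta$ is an even distribution with compact support in $(-\delta,\delta)$. Up to a constant factor, $E_t^\flat\phi$ is the action of this distribution on $r\mapsto\cos(r\sqrt\cL)\phi$. Hence (i) follows from (F3).
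\end{proof}

We shall also need the following result of the boundary control method. It is \cite[Theorem~1.1]{KOP} for the trivial line bundle.

\begin{theorem}\label{th:bc}
For $i=1,2$, let $(M_i',g_i)$ be a smooth compact connected Riemannian manifold with boundary, of dimension $d\ge2$, and let $V_i$ be a smooth real potential. Let $\Gamma$ be a common nonempty open part of the two boundaries. Suppose that for all Dirichlet data in $C_c^\infty((0,\infty)\times\Gamma)$ the solutions of $(\partial_t^2-\Delta_{g_i}+V_i)u=0$ with zero initial data have the same normal derivative on $(0,\infty)\times\Gamma$. Then there is an isometry $\Psi:M_1'\to M_2'$ with $\Psi|_\Gamma=\mathrm{id}$ and $V_1=V_2\circ\Psi$.
\end{theorem}

\subsection{The probabilistic setting}

Let $W$ be a cylindrical Wiener process on $L^2(M)$. The solution of \eqref{eq:state} is
\[
y_t=E_ty_0+\int_0^tE_{t-r}\,\sigma\,dW_r .
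\]
It has continuous paths and bounded second moments in $\cH^{-k}$ for large $k$, see \cite{DZ}, and
\begin{equation}\label{eq:weak}
\la y_t,\phi\ra=\la y_0,\phi\ra-\int_0^t\la y_r,P\phi\ra\,dr+W_t(\sigma\phi),\qquad\phi\in\cH^\infty.
\end{equation}
The \emph{observation} is the family $Y_t(\phi)=\la y_t,\phi\ra$ with $t\in I$ and $\phi\in C_c^\infty(O)$, extended linearly to complex $\phi$. It is a continuous path of distributions on $O$.

For continuous functions $a,b$ on $I$, let $[a,b]$ be the limit, if it exists, of the sum of the products of their increments along the dyadic partitions of $I$, divided by $|I|$. By \eqref{eq:weak} and L\'evy's theorem on quadratic variation, almost surely
\begin{equation}\label{eq:bracket}
[\la y,\phi\ra,\la y,\psi\ra]=\la\sigma\phi,\sigma\psi\ra\qquad\text{for fixed }\phi,\psi\in\cH^\infty.
\end{equation}

\begin{definition}
Let $\mu$ be the measure $\sigma^2\dv$ on $O$, and let $S\subset O$ be its support. With the convention $1/0=\infty$, the \emph{quiet set} is
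\[
Z=\Big\{x\in O:\ \int_B\sigma^{-2}\dv=\infty\ \text{ for every neighbourhood $B$ of $x$}\Big\}.
\]
\end{definition}

The set $Z$ is closed in $O$, contains $O\setminus S$, and is determined by $\mu$. It is empty exactly when $1/\sigma\in L^2_{\rm loc}(O)$. It contains $x_0$ if $\sigma^2(x)\le C|x-x_0|^d$, and it contains a smooth hypersurface $\Sigma\subset O$ if $\sigma^2\le C\dist(\cdot,\Sigma)$.

The gradient of a smooth function vanishes at the density points of its zero set. Applying this repeatedly on the set $\{\sigma\ne0\}$ gives:
\begin{itemize}
\item[(F4)] A smooth function on $O$ which vanishes $\mu$-almost everywhere is flat at every point of $S$.
\end{itemize}

\section{Functionals of one trajectory}\label{sec:path}

\subsection{High frequencies}

We begin with the power and the metric in the noisy part of $O$. That fine scales reveal the principal symbol is the principle behind \cite{HR,AR}. We need a version for unknown $s$ and measurable $\sigma$.

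\begin{proposition}\label{prop:high}
Let $\phi\in C_c^\infty(O)$ be real, let $\xi\in\R^d\setminus\{0\}$, and put $\phi_n=e^{in\xi\cdot x}\phi$. Almost surely, as $n\to\infty$ along the powers of two,
\begin{equation}\label{eq:high}
\frac{2n^{2s}}{|I|}\int_I|Y_t(\phi_n)|^2\,dt\longrightarrow\int_O\phi^2\,|\xi|_g^{-2s}\,d\mu,
\end{equation}
where $|\xi|_g^2=\sum g^{jk}(x)\xi_j\xi_k$.
\end{proposition}

\begin{proof}
By interior regularity, $\cL^{-k}$ maps $L^2(M)$ continuously into $H^{2k}_{\rm loc}(O)$. Integrating by parts $2k$ times in $\la\phi_n,\cL^{-k}f\ra$, we get $\|\cL^{-k}\phi_n\|\le Cn^{-2k}$. By interpolation $\|P^{-2}\phi_n\|\le Cn^{-4s}$, and so
\begin{equation}\label{eq:decay}
\|E_r\phi_n\|\le C(1+n^{2s}r)^{-2}.
\end{equation}
Next we claim that, for every continuous $F$ on $[0,\infty)$ which vanishes at infinity,
\begin{equation}\label{eq:symbol}
\|F(n^{-2}\cL)\phi_n-F(|\xi|_g^2)\phi_n\|\to0.
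\end{equation}
Indeed, for $\psi\in C_c^\infty(O)$ we have $(1+n^{-2}\cL)(e^{in\xi\cdot x}\psi)=(1+|\xi|_g^2)e^{in\xi\cdot x}\psi+\mathcal O(1/n)$ in $L^2$. This gives \eqref{eq:symbol} for $F(\lambda)=(1+\lambda)^{-k}$, $k\ge1$. The Stone--Weierstrass theorem gives the general case.

By \eqref{eq:decay}, the mean of $Y_t(\phi_n)$ is $\mathcal O(n^{-4s})$ on $I$, and it does not affect the limit. Let $\zeta_t$ be the centred part. By \eqref{eq:decay}, \eqref{eq:symbol} and dominated convergence,
\[
n^{2s}\,\E|\zeta_t|^2=\int_0^{n^{2s}t}\|\sigma E_{n^{-2s}\tau}\phi_n\|^2\,d\tau\longrightarrow\frac12\int_O\phi^2|\xi|_g^{-2s}\,d\mu
\]
uniformly on $I$. Also, \eqref{eq:decay} gives
\[
|\E\zeta_t\zeta_{t'}|+|\E\zeta_t\overline{\zeta_{t'}}|\le Cn^{-2s}(1+n^{2s}|t-t'|)^{-2}.
\]
By Wick's formula, the variance of $n^{2s}\int_I|\zeta_t|^2dt$ is at most $Cn^{-2s}$. This is summable along the powers of two, and the Borel--Cantelli lemma applies.
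\end{proof}

\subsection{The drift on the quiet set}

If $\phi\in C_c^\infty(O\setminus S)$, then by \eqref{eq:weak} the path $Y(\phi)$ is of class $C^1$, with derivative $\dot Y(\phi)=-\la y,P\phi\ra$. So for $\phi,\phi'\in C_c^\infty(O\setminus S)$ and $\psi\in C_c^\infty(O)$, almost surely
\begin{equation}\label{eq:open}
[\dot Y(\phi),Y(\psi)]=-\int_O\psi\,P\phi\,d\mu,\qquad[\dot Y(\phi),\dot Y(\phi')]=\la\sigma P\phi,\sigma P\phi'\ra.
\end{equation}
When $S=O$, every nonzero test function sees the noise. The next lemma measures how little it can see. It is the extremal problem familiar from Kolmogorov's interpolation theory of stationary sequences.

\begin{lemma}\label{lem:extremal}
For every nonempty open set $B\subset O$,
\[
\inf\Big\{\|\sigma\phi\|^2:\ 0\le\phi\in C_c^\infty(B),\ \int\phi\dv=1\Big\}=\Big(\int_B\sigma^{-2}\dv\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
The lower bound is the Cauchy--Schwarz inequality. Put $J_\varepsilon=\int_B(\sigma^2+\varepsilon)^{-1}\dv$ and $f_\varepsilon=J_\varepsilon^{-1}(\sigma^2+\varepsilon)^{-1}1_B$. Then $f_\varepsilon$ has integral one and $\|\sigma f_\varepsilon\|^2\le J_\varepsilon^{-1}$. Approximate $f_\varepsilon$ in $L^2$ by admissible functions, and let $\varepsilon\to0$.
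\end{proof}

For $\phi$ and $\delta$ as in Lemma~\ref{lem:split}(i), we define
\[
\Xi_t(\phi)=Y_t(\phi)-Y_{t_0}(\phi)+\int_{t_0}^tY_r(P^\flat\phi)\,dr,\qquad t\in I.
\]
This is computed from the observation, $s$ and $g|_O$ alone. By \eqref{eq:weak},
\begin{equation}\label{eq:Xi}
\Xi_t(\phi)=W_t(\sigma\phi)-W_{t_0}(\sigma\phi)-\int_{t_0}^t\la y_r,P^\sharp\phi\ra\,dr.
\end{equation}
Now let $x_0\in Z$, and fix $0<\delta<\frac12\dist(x_0,M\setminus O)$. By Lemma~\ref{lem:extremal}, there are test functions $\varphi_n\ge0$ of integral one, supported within distance $\delta/n$ of $x_0$, with $\|\sigma\varphi_n\|\le2^{-n}$.

\begin{proposition}\label{prop:point}
Let $\rho=P^\sharp\delta_{x_0}\in\cH^\infty$ and $\psi\in C_c^\infty(O)$. Almost surely $\Xi(\varphi_n)$ converges uniformly on $I$ to a $C^1$ function $\Xi^{x_0}$, and
\begin{equation}\label{eq:point}
[\dot\Xi^{x_0},Y(\psi)]=-\int_O\psi\rho\,d\mu.
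\end{equation}
\end{proposition}

\begin{proof}
By Doob's inequality $\sum_n\E\sup_{t\le T}|W_t(\sigma\varphi_n)|^2<\infty$. So the noise in \eqref{eq:Xi} tends to zero uniformly, almost surely. For large $k$ we have $\varphi_n\to\delta_{x_0}$ in $\cH^{-k}$, hence $P^\sharp\varphi_n\to\rho$ in $\cH^\infty$. Therefore $\Xi_t^{x_0}=-\int_{t_0}^t\la y_r,\rho\ra\,dr$, and \eqref{eq:point} follows from \eqref{eq:bracket}.
\end{proof}

\subsection{Typical trajectories}

Fix a countable set $\mathscr T$ of real test functions such that $\mathscr T\cap C_c^\infty(U)$ is dense in $C_c^\infty(U)$ for every open $U\subset O$. For every possible pair $(g|_O,\mu)$, fix a countable dense subset $Z_0$ of $Z$ and, for each $x_0\in Z_0$, a choice of $\delta$ and $(\varphi_n)$.

\begin{definition}
A continuous path of distributions on $O$ is \emph{typical} for a model if it satisfies \eqref{eq:bracket}, \eqref{eq:high}, \eqref{eq:open} and the conclusion of Proposition~\ref{prop:point}, for all admissible test functions in $\mathscr T$, all rational $\xi\ne0$ and all $x_0\in Z_0$. Two models are \emph{compatible} if some path is typical for both.
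\end{definition}

The observation is almost surely typical for the model which generated it. So models which are not compatible have mutually singular laws. Moreover, suppose that some quantity agrees for any two compatible models of a given class. Then it is determined by one trajectory in the sense of Theorem~\ref{th:intro}: we evaluate it on any model of the class for which the observed path is typical.

\begin{lemma}\label{lem:compat}
Two compatible models have the same $\mu$, hence the same $S$ and $Z$. Furthermore:
\begin{itemize}
\item[(i)] If $\mu\ne0$, then $s_1=s_2$, and $g_1-g_2$ is flat on $S$.
\item[(ii)] For $\phi,\phi'\in C_c^\infty(O\setminus S)$, the function $P_1\phi-P_2\phi$ is flat on $S$, and the number $\la\sigma_iP_i\phi,\sigma_iP_i\phi'\ra$ does not depend on $i$.
\item[(iii)] If $S=O$, then $P_1\phi=P_2\phi$ on $Z$ for all $\phi\in C_c^\infty(O)$.
\end{itemize}
\end{lemma}

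\begin{proof}
The measure $\mu$ is given by \eqref{eq:bracket}. If $\mu\neq0$, then for some $\phi\in\mathscr T$ the limit in \eqref{eq:high} is positive and finite for both models. This forces $s_1=s_2$. Then \eqref{eq:high} gives $|\xi|_{g_1}=|\xi|_{g_2}$ $\mu$-almost everywhere, and (F4) proves (i). Statement (ii) follows from \eqref{eq:open} and (F4).

If $S=O$, the two models share $s$, $g|_O$ and $\mu$. So for $x_0\in Z_0$ they produce the same $\Xi^{x_0}$ from the common path, and \eqref{eq:point} gives $\rho_1=\rho_2$ in $O$. Now
\[
P_i\phi(x_0)=\lim_{n\to\infty}\la\phi,P_i^\flat\varphi_n\ra+\la\phi,\rho_i\ra,
\]
and neither term depends on $i$. By continuity the equality extends from $Z_0$ to $Z$.
\end{proof}

\section{Identification of the operator}\label{sec:ident}

\subsection{The spectral projections}

On a general manifold we shall ask that the quiet set be large enough, in one of three ways.

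\begin{assumption}\label{ass:Z}
One of the following holds:
\begin{itemize}
\item[(a)] $\sigma$ vanishes almost everywhere in a nonempty open subset of $O$, that is, $S\ne O$;
\item[(b)] $Z$ contains the boundary of a nonempty open set $U\Subset O$;
\item[(c)] no eigenfunction of $\cL$ vanishes identically on $Z$.
\end{itemize}
\end{assumption}

Conditions (a) and (b) put no restriction on the operator. Condition (c) can hold when $Z$ is a single point. Indeed, if the spectrum is simple, which is the generic situation \cite{Uh}, any point outside the null set formed by the nodal sets will do. Spectral data on a closed hypersurface, as they arise in case (b), were studied in \cite{KKL}.

\begin{proposition}\label{prop:proj}
Let $\m_1$ and $\m_2$ be compatible, with $s_1\notin\N$ and $\mu\ne0$. Then $s_1=s_2$, $g_1=g_2$ in $O$, and for every $\lambda$
\begin{equation}\label{eq:proj}
\pi^1_\lambda(x,z)=\pi^2_\lambda(x,z)\qquad\text{for }x\in Z,\ z\in O.
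\end{equation}
If $\m_1$ satisfies Assumption~\ref{ass:Z}, then \eqref{eq:proj} holds for all $x,z\in O$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:compat} we may write $s=s_1=s_2$. Let $\kappa$ be the density of $\mathrm{vol}_2$ with respect to $\mathrm{vol}_1$ in $O$. Then $\kappa-1$ is flat on $S$.

\emph{Step 1: the case $S=O$.} Here $g_1=g_2$ and $\kappa=1$ in $O$. Let $x\in Z$ and $\phi\in C_c^\infty(O\setminus\{x\})$. We apply Lemma~\ref{lem:compat}(iii) to $\cL_1^k\phi=\cL_2^k\phi$ and get $\cL_1^{s+k}\phi(x)=\cL_2^{s+k}\phi(x)$ for all $k\ge0$. Lemma~\ref{lem:moment}, with $f_i=\delta_x$, gives $\pi^1_\lambda\phi(x)=\pi^2_\lambda\phi(x)$. Since the kernels are continuous, \eqref{eq:proj} follows.

Suppose in addition that (b) holds. For $\phi\in C_c^\infty(O)$ and $\tau>0$, the function
\[
u=(\tau+\cL_1)^{-1}\phi-(\tau+\cL_2)^{-1}\phi
\]
solves $(\tau+\cL_1)u=0$ in $O$. By \eqref{eq:proj} it vanishes on $\partial U$. It vanishes in $U$ by the maximum principle, and then in $O$ by (F1). Continuing meromorphically in $\tau$ and taking residues, we obtain \eqref{eq:proj} on $O\times O$.

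\emph{Step 2: the case $S\ne O$.} Let $\phi\in C_c^\infty(O\setminus S)$ and $z\in S$. The functions $P_i\phi$ agree to infinite order at $z$, and so do the coefficients of the operators $\cL_i$. Hence $\cL_1^{s+k}\phi(z)=\cL_2^{s+k}\phi(z)$ for all $k\ge0$, and Lemma~\ref{lem:moment} gives $\pi^1_\lambda\phi(z)=\pi^2_\lambda\phi(z)$. So the smooth symmetric function
\[
H(x,z)=\pi^1_\lambda(x,z)-\kappa(x)\kappa(z)\pi^2_\lambda(x,z)
\]
vanishes whenever one of its arguments lies in $S$ and the other in $O\setminus S$.

As $O$ is connected, there is a point $x_0\in S$ in the closure of $O\setminus S$. For each $z\in O$, the function $H(\cdot,z)$ vanishes either on the open set $O\setminus S$ or on $S$. In both cases it is flat at $x_0$, in the second case by (F4). Therefore
\begin{equation}\label{eq:nu}
\pi^1_\lambda\nu=\kappa\,\pi^2_\lambda\nu\quad\text{in }O,\qquad\nu\in\mathcal N,
\end{equation}
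where $\mathcal N$ is the span of the functionals $f\mapsto\partial^\alpha f(x_0)$.

\emph{Step 3: conclusion in cases (a) and (c).} In case (c) we may assume that $S=O$. Then \eqref{eq:nu} holds by Step~1, with $\mathcal N$ the span of the Dirac masses at the points of $Z$. In both cases no eigenfunction of $\cL_1$ is annihilated by all of $\mathcal N$, by (F1) in case (a) and by hypothesis in case (c). So $\pi^1_\lambda\mathcal N$ is the whole eigenspace. Moreover $\nu(\kappa f)=\nu(f)$ for $\nu\in\mathcal N$, whence
\[
\|\pi^1_\lambda\nu\|^2=\nu(\pi^1_\lambda\nu)=\nu(\pi^2_\lambda\nu)=\|\pi^2_\lambda\nu\|^2.
\]
Thus $\pi^1_\lambda\nu\mapsto\pi^2_\lambda\nu$ defines a linear isometric embedding $J:L^2(M_1)\to L^2(M_2)$. It satisfies $J\pi^1_\lambda=\pi^2_\lambda J$, and $f=\kappa Jf$ in $O$ for every $f$. For $f\in C_c^\infty(O)$ this gives
\begin{equation}\label{eq:J}
\int_Of^2\dv_1=\|Jf\|^2\ge\int_O(Jf)^2\dv_2=\int_O\kappa^{-1}f^2\dv_1,
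\end{equation}
so $\kappa\ge1$. Condition (a) is symmetric in the two models, so $\kappa=1$ in that case too.

Now equality holds in \eqref{eq:J}, which means that $Jf=f$ for $f\in C_c^\infty(O)$. Hence $\pi^2_\lambda f=J\pi^1_\lambda f=\pi^1_\lambda f$ in $O$, which is \eqref{eq:proj} on $O\times O$. Multiplying by $\lambda$ and summing, we find $\cL_1f=\cL_2f$, and so $g_1=g_2$ in $O$.
\end{proof}

\subsection{Euclidean domains}

For domains, the first eigenfunction already suffices, and no condition beyond $Z\neq\emptyset$ is needed.

\begin{theorem}\label{th:euclid}
Let $\m_1$ and $\m_2$ be compatible Euclidean models. If $s_1\notin\N$, $\sigma_1\not\equiv0$ in $D_1$ and $Z\ne\emptyset$, then $s_1=s_2$ and $D_1=D_2$.
\end{theorem}

\begin{proof}
We first show that $s_1=s_2$, and that there are nonzero finite measures $f_i$ of constant sign in $D_i$ with
\begin{equation}\label{eq:fi}
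\pi^1_\lambda f_1=\pi^2_\lambda f_2\quad\text{in $O$, for all }\lambda.
\end{equation}
If $\mu\ne0$, this is Proposition~\ref{prop:proj}, with $f_i$ the Dirac mass at a point of $Z$.

Let $\mu=0$. Fix a nonzero $\phi'\ge0$ in $C_c^\infty(O)$, and put $f_i=\sigma_i^2P_i\phi'$. These functions vanish in $O$. By Lemma~\ref{lem:compat}(ii),
\[
\la f_1,P_1\phi\ra=\la f_2,P_2\phi\ra,\qquad\phi\in C_c^\infty(O).
\]
For $\phi=\phi'$ the left side is positive, by \eqref{eq:sign}. So $f_1$ and $f_2$ are nonzero. In particular $s_2\notin\N$, since otherwise $P_2\phi'$ would be supported in $O$. By \eqref{eq:sign}, each $f_i$ has constant sign. We replace $\phi$ by $(-\Delta)^k\phi$ and obtain from Lemma~\ref{lem:moment}
\[
\sin(\pi s_1)\,\tau^{s_1}\la f_1,(\tau+\cL_1)^{-1}\phi\ra=\sin(\pi s_2)\,\tau^{s_2}\la f_2,(\tau+\cL_2)^{-1}\phi\ra,\qquad\tau>0.
\]
For $\phi=\phi'$, both scalar products have nonzero limits as $\tau\to0$, by (F2). Hence $s_1=s_2$, and the last assertion of Lemma~\ref{lem:moment} gives \eqref{eq:fi}.

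By (F2), the smallest $\lambda$ for which $\pi^i_\lambda f_i$ does not vanish in $O$ is the first eigenvalue of $D_i$. So the first eigenvalues agree, and the positive first eigenfunctions satisfy $e^1=c\,e^2$ in $O$, with $c>0$. We finish with Schiffer's argument. By (F1), $e^1=c\,e^2$ in the component $D'$ of $D_1\cap D_2$ which contains $O$. If $D'\ne D_1$, there is a point $p\in\partial D'\cap D_1$, and it lies on $\partial D_2$. Then $0<e^1(p)=c\,e^2(p)=0$, which is absurd. Thus $D'=D_1$, and in the same way $D'=D_2$.
\end{proof}

\subsection{Manifolds and potentials}

\begin{theorem}\label{th:manifold}
Let $\m_1$ and $\m_2$ be compatible, with $s_1\notin\N$ and $\sigma_1\not\equiv0$ in $O$. Suppose either that $d\ge2$ and $\m_1$ satisfies Assumption~\ref{ass:Z}, or that $M_1$ and $M_2$ are intervals and $Z\ne\emptyset$. Then $s_1=s_2$, and there is an isometry $\Psi:(M_1,g_1)\to(M_2,g_2)$ with
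\[
\Psi|_O=\mathrm{id},\qquad V_1=V_2\circ\Psi.
\]
If $S\ne O$, then also $\sigma_1^2=\sigma_2^2\circ\Psi$ almost everywhere in $M_1$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:proj}, $s_1=s_2$ and $g_1=g_2$ in $O$.

Let $d\ge2$. Take an open coordinate ball $B\Subset O$, and put $\Gamma=\partial B$. The manifolds $M_i'=M_i\setminus B$ are connected. Let $u_1$ solve the wave equation in $M_1'$ with data as in Theorem~\ref{th:bc}. Extend it smoothly into $B$, so that it still vanishes for small $t$. Then $F=(\partial_t^2+\cL_1)u_1$ is smooth and supported in $\overline B$ at each time, and for $i=1$ we have
\[
u_i(t)=\int_0^t\cL_i^{-1/2}\sin\big((t-r)\sqrt{\cL_i}\big)F(r)\,dr.
\]
Define $u_2$ by the same formula. By Proposition~\ref{prop:proj}, $u_1=u_2$ in $O$. So $u_2$ solves the wave equation in $M_2'$ with the same Dirichlet data as $u_1$, and it has the same normal derivative on $\Gamma$.

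Theorem~\ref{th:bc} now gives an isometry $\Psi:M_1'\to M_2'$ which preserves the potentials. It fixes $\Gamma$ and preserves boundary normal coordinates, so it is the identity near $\Gamma$. We extend it by the identity in $B$. Then $\Psi|_O=\mathrm{id}$, because two local isometries of a connected manifold which agree on an open set coincide.

Let $M_1$ and $M_2$ be intervals, and let $x_0\in Z$. We use arc length from $x_0$, with the same orientation in $O$, and write $M_i=[-a_i,b_i]$. By \eqref{eq:proj}, the functions $u_i=(\tau+\cL_i)^{-1}\delta_{x_0}$ agree in $O$ for $\tau>0$. In $(0,b_i)$ the function $u_i$ is a positive solution of $(\tau+\cL_i)u=0$ which vanishes at $b_i$. So $u_i'(0+)/u_i(0)$ is the Weyl function of this interval, evaluated at $-\tau$. Its poles are the Dirichlet eigenvalues of $(0,b_i)$, whose asymptotics give $b_i$. By the Borg--Marchenko theorem the Weyl function also determines the potential, see \cite{Be}. The same applies to $(-a_i,0)$.

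Finally, let $S\ne O$, and identify the two manifolds through $\Psi$. Fix a nonzero $\phi'\ge0$ in $C_c^\infty(O\setminus S)$. The function $f=(\sigma_1^2-\sigma_2^2)P\phi'$ vanishes in $O$. By Lemma~\ref{lem:compat}(ii), $\la f,\cL^{s+k}\phi\ra=0$ for all $\phi\in C_c^\infty(O\setminus S)$ and $k\ge0$. Lemma~\ref{lem:moment} shows that every $\pi_\lambda f$ vanishes in $O\setminus S$. So $f=0$ by (F1), and $\sigma_1^2=\sigma_2^2$ by \eqref{eq:sign}.
\end{proof}

\section{Equivalence of laws}\label{sec:equiv}

For the converse, we steer the solution of one model so that it reproduces the observation of another. We call an adapted process $w$ \emph{regular} if $w_0=0$ and both $w$ and $\partial_tw$ belong to $L^2(\Omega\times[0,T];\cH^k)$ for every $k$.

\begin{lemma}\label{lem:entropy}
Let $y$ solve \eqref{eq:state}, let $w$ be regular, and suppose that $(\partial_t+P)w=\sigma h$ with $h$ progressively measurable. Then the relative entropy of the law of $y+w$ with respect to the law of $y$ is at most $\frac12\E\int_0^T\|h_t\|^2dt$.
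\end{lemma}

\begin{proof}
This bound holds for the law of $W+\int_0^\cdot h\,dt$ with respect to that of $W$. For finitely many coordinates it is a standard consequence of Girsanov's theorem, see \cite[Proposition~1]{Le}, and the relative entropy is the limit of those of the projections. The process $y+w$ solves \eqref{eq:state} with this shifted noise. Mode by mode, the solution is a fixed measurable function of the noise, and measurable maps do not increase relative entropy.
\end{proof}

\begin{theorem}\label{th:equiv}
Let two models have the same $s$, and let $g$, $\sigma$ and $y_0$ agree in $O$. Suppose that $Z=\emptyset$, or that $s\in\N$ and $Z$ is compact. Then, for every open $O'\Subset O$, the laws of the two solutions on $O'\times[0,T]$ are mutually absolutely continuous.
\end{theorem}

\begin{proof}
We take noises $W^1$ and $W^2$ which coincide in $O$ and are independent outside $O$. Let $y^1,y^2$ be the solutions, and put $v=y^1-y^2$ in $O$. Choose $\chi_0,\chi_1\in C_c^\infty(O)$ with $\chi_0=1$ near $\overline{O'}\cup Z$ and $\chi_1=1$ near $\supp\chi_0$. Choose $\delta<\dist(\supp\chi_1,M_i\setminus O)$ so small that $\chi_1=1$ within distance $\delta$ of $\supp\chi_0$.

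\emph{Step 1: $\chi_0v$ is regular.} When the formulas for $y^1$ and $y^2$ are tested against a function supported in $\supp\chi_1$, the terms containing $E^\flat$ coincide, by Lemma~\ref{lem:split}(i). Hence
\[
\chi_1v=\chi_1(z^1-z^2),\qquad z^i_t=E^\sharp_{i,t}\,y^i_0+\int_0^tE^\sharp_{i,t-r}\,\sigma_i\,dW^i_r .
\]
By Lemma~\ref{lem:split}(ii), $\sup_t\E\|\chi_1v_t\|^2_{\cH^k}<\infty$ for every $k$. In \eqref{eq:weak} the noises and the initial data cancel, so that $\chi_0v_0=0$ and
\[
\partial_t(\chi_0v)=-\chi_0P_2^\flat(\chi_1v)-\chi_0(P_1^\sharp y^1-P_2^\sharp y^2).
\]
The right side obeys the same bounds, so $\chi_0v$ is regular.

\emph{Step 2: a localized drift.} We construct a regular $w$ on $M_2$ such that $w=v$ in $O'$, and such that $u=(\partial_t+P_2)w$ is supported in a fixed compact subset of $O\setminus Z$.

If $s\in\N$, take $w=\chi_0v$. Since $P_2$ is local and $(\partial_t+P_2)v=0$ in $O$, the function $u$ is supported in $\supp\nabla\chi_0$.

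If $Z=\emptyset$, we must remove the tail of $P_2(\chi_0v)$. The operator
\[
K=(1-\chi_1)P_2\chi_0=(1-\chi_1)P_2^\sharp\chi_0
\]
is bounded on each $\cH^k$, $k\in\N$. So $K-P_2$ generates a semigroup on each of these spaces, and the problem
\[
\partial_tw'+P_2w'=K(w'-\chi_1v),\qquad w'_0=0,
\]
has a regular solution. Put $q=\chi_0(v-w')$ and $w=q+w'$. Then $w=v$ in $O'$, and
\[
u=\partial_tq+P_2q-(1-\chi_1)P_2q=\partial_tq+\chi_1P_2q
\]
is supported in $\supp\chi_1$.

\emph{Step 3: conclusion.} We have $\E\int_0^T\|u_t\|_\infty^2dt<\infty$, and $\sigma^{-2}$ is integrable on compact subsets of $O\setminus Z$. So $\E\int_0^T\|u_t/\sigma\|^2dt<\infty$, with the convention $0/0=0$. By Lemma~\ref{lem:entropy}, the law of $y^2+w$ is absolutely continuous with respect to that of $y^2$. Since $y^2+w=y^1$ in $O'$, this is one half of the claim. The other half follows by exchanging the models.
\end{proof}

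The same construction shows that Assumption~\ref{ass:Z} cannot be replaced by $Z\neq\emptyset$ in Theorem~\ref{th:manifold}.

\begin{example}\label{ex:klein}
Let $M_1=\R^2/\mathbb Z^2$. Let $M_2$ be the flat Klein bottle, the quotient of $\R^2$ by the maps $(x_1,x_2)\mapsto(x_1,x_2+1)$ and $(x_1,x_2)\mapsto(x_1+1,-x_2)$. On both take the same $s$, $V=1$, $y_0=0$ and $\sigma=|\sin\pi x_2|$. Let $O$ be the disc of radius $1/4$ about the origin. Then $Z$ is the diameter $\{x_2=0\}$.

We drive both equations by the same white noise on the fundamental square $(-\frac12,\frac12)^2$. The functions which are even in $x_2$ are the same on the two surfaces, and the two semigroups agree on them. Hence $v$ is odd in $x_2$. Take even cutoffs with $\chi_0=1$ near $\overline{O'}$, and use the second construction of Step~2. Both operators commute with the reflection, so $u$ is odd. Therefore $|u_t|\le C\|u_t\|_{C^1}\,\sigma$, and Step~3 applies. The laws on $O'\times[0,T]$ are equivalent for every $O'\Subset O$.
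\end{example}

\section{The optimal rate of estimation}\label{sec:rate}

We now give a quantitative form of the threshold, for amplitudes such that $\int\sigma^{-2}$ is large but finite. Fix $M$, $g$, $V$, a power $s\notin\N$, the datum $y_0=0$, an open set $O'\Subset O$ and a point $x_0\in O'$. Fix a nonzero smooth function $b\ge0$ with compact support in the interior of $M$, which vanishes in $O$. The only unknown is the parameter of
\[
\cL_\theta=\cL+\theta b,\qquad\theta\in[0,1].
\]
For $k\in\N$, the spaces $\cH^k$ do not depend on $\theta$, and their norms are uniformly equivalent.

\begin{theorem}\label{th:rate}
For each $A>0$ there are $c,C>0$ with the following property. Let $\sigma$ be a known amplitude with
\begin{equation}\label{eq:class}
|\sigma|\le A,\qquad\int_M\frac{\dist(x,x_0)^2}{\sigma(x)^2}\dv\le A,\qquad N:=\int_M\sigma^{-2}\dv<\infty.
\end{equation}
Then
\[
c\,N^{-1/4}\le\inf_{\hat\theta}\ \sup_{\theta\in[0,1]}\E_\theta|\hat\theta-\theta|\le C\,N^{-1/4},
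\]
where $\hat\theta$ ranges over the measurable functions of the observation in $O'\times I$.
\end{theorem}

For example, let $\sigma=\dist(\cdot,x_0)^\beta+\varepsilon$ with $d/2\le\beta<d/2+1$. As $\varepsilon\to0$, the rate is $|\log\varepsilon|^{-1/4}$ if $\beta=d/2$, and $\varepsilon^{1/2-d/(4\beta)}$ otherwise. The exponent $1/4$ is the one known from volatility estimation under measurement errors \cite{GJ}, and our estimator is of the pre-averaging type used for that problem \cite{JLMPV}.

\begin{proof}
All constants below are independent of $\sigma$ and $\theta$. Note that $N\ge\mathrm{vol}(M)/A^2$.

\emph{Upper bound.} We may assume that $N$ is large. Fix a small ball $B$ about $x_0$, a number $0<\delta<\dist(B,M\setminus O')$, and a nonzero $0\le\psi\in C_c^\infty(O')$ with $\dist(\supp\psi,B)>\delta$. By \eqref{eq:class}, $\int_B\sigma^{-2}\dv\ge N/2$. Lemma~\ref{lem:extremal} gives $0\le\phi\in C_c^\infty(B)$ of integral one with $\|\sigma\phi\|^2\le3/N$. The process $\Xi=\Xi(\phi)$ can be computed without knowing $\theta$. The function $\rho=P_\theta^\sharp\phi$ is bounded in each $\cH^k$, uniformly in $\phi$ and $\theta$. Put
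\[
m(\theta)=\la\sigma\rho,\sigma\psi\ra=\la\sigma^2\psi,P_\theta\phi\ra.
\]
By \eqref{eq:bala} and the resolvent identity,
\[
m(\theta)-m(\theta')=(\theta-\theta')\,\frac{\sin\pi s}{\pi}\int_0^\infty\tau^s\big\la b\,(\tau+\cL_\theta)^{-1}\phi,\ (\tau+\cL_{\theta'})^{-1}(\sigma^2\psi)\big\ra\,d\tau.
\]
The integrand is nonnegative. For $\tau\le1$, both resolvent kernels dominate that of $(1+\cL+b)^{-1}$, which has a positive lower bound on compact subsets of the interior. Also $\int\sigma^2\psi\ge(\int\psi)^2/\int\sigma^{-2}\psi\ge c$, by \eqref{eq:class}. Hence
\begin{equation}\label{eq:mono}
|m(\theta)-m(\theta')|\ge c\,|\theta-\theta'|.
\end{equation}

Divide $I$ into $n=\lceil\sqrt N\,\rceil$ consecutive intervals $I_j$ of length $\ell=|I|/n$. Write $\Delta_j$ for the increment across $I_j$, and put
\[
\hat m=\frac1{(n-2)\ell}\sum_{j=2}^{n-1}\frac{\Delta_{j-1}\Xi-\Delta_{j+1}\Xi}{\ell}\ \Delta_jY(\psi).
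\]
By \eqref{eq:Xi} and \eqref{eq:weak}, the two factors in the sum differ by $\mathcal O(\ell)$ in $L^2(\Omega)$ from
\[
\alpha_j=\frac1\ell\int_{I_{j-1}}(W_{t+2\ell}-W_t)(\sigma\rho)\,dt+\frac{(\Delta_{j-1}-\Delta_{j+1})W(\sigma\phi)}\ell\quad\text{and}\quad\alpha_j'=\Delta_jW(\sigma\psi),
\]
respectively. These are centred Gaussian variables of variance $\mathcal O(\ell)$, because $1/(N\ell)\le C\ell$. For $t\in I_{j-1}$ the interval $[t,t+2\ell]$ contains $I_j$, so $\E\alpha_j\alpha_j'=\ell\,m(\theta)$. The pairs with indices $j$ and $k$ are independent if $|j-k|\ge3$. Therefore
\[
\E_\theta|\hat m-m(\theta)|\le C(n^{-1/2}+\ell^{1/2})\le CN^{-1/4}.
\]
Let $\hat\theta$ minimize $|m(\cdot)-\hat m|$ on $[0,1]$. The upper bound follows from \eqref{eq:mono}.

\emph{Lower bound.} We drive the equations for $\theta$ and for $0$ by the same noise, and call the solutions $y^\theta$ and $y^0$. Take $\chi\in C_c^\infty(O)$ equal to $1$ in $O'$. For small $\delta$, Lemma~\ref{lem:split}(i) gives
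\[
\Theta_t:=\chi(E_{\theta,t}-E_{0,t})=\chi(E^\sharp_{\theta,t}-E^\sharp_{0,t}),\qquad\Theta_0=0.
\]
By Duhamel's formula, $\|e^{ir\cL_\theta}-e^{ir\cL_0}\|\le|r|\,\theta\|b\|_\infty$. So, by Fourier inversion, $\|F(\cL_\theta)-F(\cL_0)\|\le C\theta$ for $F$ in a bounded subset of the Schwartz class. We apply this also to $F_k(\lambda)=\lambda^kF(\lambda)$. Since $b=0$ in $O$,
\[
\cL^k\big(F(\cL_\theta)-F(\cL_0)\big)f=\big(F_k(\cL_\theta)-F_k(\cL_0)\big)f\quad\text{in }O.
\]
Interior regularity and Lemma~\ref{lem:split}(ii) now show that $\partial_t^j\Theta_t$ has norm at most $C_{jk}\theta$ from $L^2$ to $\cH^k$, for all $j$ and $k$. The same then holds for the Hilbert--Schmidt norms.

It follows that $w=\chi(y^\theta-y^0)$ is regular, and that
\[
u_t:=(\partial_t+P_0)w_t=\int_0^t(\dot\Theta_{t-r}+P_0\Theta_{t-r})\,\sigma\,dW_r.
\]
Put $p_t=u_t(x_0)$, and $p_t=0$ for $t<0$. By It\^o's isometry,
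\[
\E\|u_t\|_{C^1}^2\le C\theta^2,\qquad\E|p_t-p_{t'}|^2\le C\theta^2|t-t'|.
\]
Applied to $w$, Lemma~\ref{lem:entropy} would give the bound $C\theta^2N$. We do better by cancelling most of $p$ from outside the observed set.

By \eqref{eq:sign}, there is $\psi_0\in C_c^\infty(O\setminus\overline{O'})$ with $P_0\psi_0(x_0)=1$. Put $\ell=N^{-1/2}$ and $a_t=\ell^{-1}\int_{t-\ell}^tp_r\,dr$. Then
\[
\E a_t^2\le C\theta^2,\qquad\E|a_t-p_t|^2\le C\theta^2\ell,\qquad\E\dot a_t^2\le C\theta^2/\ell.
\]
The process $\tilde w=w-a\psi_0$ is regular, and $y^0+\tilde w=y^\theta$ in $O'$. Its drift $\tilde u=(\partial_t+P_0)\tilde w=u-aP_0\psi_0-\dot a\psi_0$ satisfies
\[
|\tilde u_t(x)|\le|p_t-a_t|+C\dist(x,x_0)\big(\|u_t\|_{C^1}+|a_t|+|\dot a_t|\big).
\]
By \eqref{eq:class},
\[
\E\int_0^T\|\tilde u_t/\sigma\|^2dt\le C\theta^2(N\ell+1+\ell^{-1})\le C\theta^2\sqrt N.
\]
Take $\theta=c_0N^{-1/4}$ with $c_0$ small. By Lemma~\ref{lem:entropy} and Pinsker's inequality, the laws of the two observations are at total variation distance at most $1/2$. Hence every estimator satisfies $\E_0|\hat\theta|+\E_\theta|\hat\theta-\theta|\ge\theta/2$.
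\end{proof}

\appendix

\section{An auxiliary result on a moment problem}

The following lemma is a resolvent version of the heat kernel argument in \cite{GU,FGKU}. Allowing two different powers is in the spirit of the entanglement principle of \cite{FKU}.

\begin{lemma}\label{lem:moment}
Let $\phi\in C_c^\infty(O)$, let $f\in\cH^{-\infty}$ vanish near $\supp\phi$, and put $G(\tau)=\la f,(\tau+\cL)^{-1}\phi\ra$. Then
\begin{equation}\label{eq:bala}
\la f,\cL^a\phi\ra=-\frac{\sin\pi a}{\pi}\int_0^\infty\tau^aG(\tau)\,d\tau,\qquad a>-1.
\end{equation}
In particular, if $s\notin\N$ and $0\le\phi\not\equiv0$, then
\begin{equation}\label{eq:sign}
\sin(\pi s)\,\cL^s\phi(x)<0\qquad\text{at every interior point }x\notin\supp\phi.
\end{equation}
Next, let $f_1$ and $f_2$ be such distributions for two models, and suppose that
\[
\la f_1,\cL_1^{s_1+k}\phi\ra=\la f_2,\cL_2^{s_2+k}\phi\ra\qquad\text{for all integers }k\ge0.
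\]
Then $\sin(\pi s_1)\tau^{s_1}G_1(\tau)=\sin(\pi s_2)\tau^{s_2}G_2(\tau)$ for $\tau>0$. If also $s_1=s_2\notin\N$, then $\la f_1,\pi^1_\lambda\phi\ra=\la f_2,\pi^2_\lambda\phi\ra$ for every $\lambda$.
\end{lemma}

\begin{proof}
The function $G$ is bounded on $[0,\infty)$, and for $\tau>0$
\[
G(\tau)=\tau^{-1/2}\int_0^\infty e^{-r\sqrt\tau}\la f,\cos(r\sqrt\cL)\phi\ra\,dr.
\]
The pairing is bounded in $r$, and it vanishes for small $r$ by (F3). So $|G(\tau)|\le Ce^{-c\sqrt\tau}$. For $-1<a<0$, formula \eqref{eq:bala} follows from the identity $\int_0^\infty\tau^a(\tau+\lambda)^{-1}d\tau=-\pi\lambda^a/\sin\pi a$. Both sides of \eqref{eq:bala} are holomorphic for $\operatorname{Re}a>-1$, so it holds in the whole range. Taking $f=\delta_x$ and using (F2), we get \eqref{eq:sign}.

Put $R(\tau)=\sin(\pi s_1)\tau^{s_1}G_1(\tau)-\sin(\pi s_2)\tau^{s_2}G_2(\tau)$. By \eqref{eq:bala}, $\int_0^\infty\tau^kR(\tau)\,d\tau=0$ for all $k\ge0$. So all moments of the even function $r\mapsto|r|R(r^2)$ vanish. This function decays exponentially, hence its Fourier transform is analytic in a strip and flat at the origin. Therefore $R=0$. If $s_1=s_2\notin\N$, the meromorphic functions $G_1$ and $G_2$ coincide, and we compare their residues.
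\end{proof}

\end{document}
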